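\documentclass[reprint,amsmath,amssymb,aps,physrev]{revtex4-2}

\usepackage{amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\dist}{\mathrm{d}}

\begin{document}

\title{Universal approximation by spin models follows from a one-sided bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spin model is universal if every Hamiltonian occurs in the low energy sector of one of its systems. Reinhart and De les Coves derived universal approximation of probability distributions from this property, and applied the result to Boltzmann machines and deep belief networks. Here we give shorter, self-contained proofs. Since probabilities sum to one, it suffices to bound each of them from below. This reduces their main theorem to a single inequality with an explicit constant. The constant depends on the number of spins, and a counterexample shows that the theorem fails if this dependence is ignored. For models whose couplings can be scaled up, a second proof uses only ground states, and needs neither an estimate nor a bound on the number of spins. For deep belief networks, we replace probability sharing and the analysis of backwards signals by one independent coin per layer.
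\end{abstract}

\maketitle

A classical spin system can be read as an energy function or, through its Boltzmann weights, as a probability distribution. Each reading has its own notion of universality. For energies, one asks whether a family of spin systems reproduces every Hamiltonian below any given cut-off \cite{De16,Re24}. For distributions, one asks whether its marginals come arbitrarily close to every target. A positive answer to the second question is called a universal approximation theorem (UAT). Such theorems are known for restricted Boltzmann machines (RBMs) \cite{Fr91,LR08}, deep Boltzmann machines (DBMs) \cite{Mo15} and deep belief networks (DBNs) \cite{Su08,LR10,Mo11}.

The main theorem of Reinhart and De les Coves \cite{Re25} states that the first kind of universality implies the second. Together with a characterization of universal spin models, it yields UATs for all three architectures, and it has since been used to study efficient representations \cite{Re26}. Its proof goes through two lemmas. One approximates the target by the Boltzmann distribution of an intermediate system. The other, which goes back to \cite{Re24}, compares that distribution with the marginal of a simulating system. The characterization also imports the additivity of simulations from \cite{Re24}, and the application to DBNs takes four more lemmas.

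In this paper we prove these results without the six lemmas and without additivity. We keep the numbering of \cite{Re25}. The main theorem is Theorem~\ref{thm:main}, whose proof takes a few lines and uses only the definitions. It retains one configuration for each outcome and discards all others, so that no Boltzmann distribution has to be expanded or compared with another. We also give a different proof, by cooling, for models with scalable couplings, and a simpler construction for DBNs. The constructions for RBMs and DBMs are those of \cite{Re25}, and are included to make the argument complete.

One point of the statement needs care. The error $\mc{O}(e^{-\Delta})$ of \cite{Re25}, where $\Delta$ is the cut-off, hides the number of high energy configurations, which may itself grow with $\Delta$. We prove this error bound for every universal model, with the factor written out. To conclude that the error tends to zero, one needs a condition on the model. Such a condition is implicit in \cite{Re25} and holds for the machines studied there. Without any condition the conclusion is false, as we show in the supplemental material.

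\emph{Spin models, simulations and flags}.---
A \emph{spin system} $S$ has a finite set $V_S$ of spins, whose names are immaterial, and a Hamiltonian $H_S\colon\{0,1\}^{V_S}\to\mathbb{R}$. Interactions may involve any number of spins, so every real function is a Hamiltonian. Systems are added and scaled by adding and scaling their Hamiltonians. The Boltzmann distribution is $e^{-H_S}/Z$, with $Z$ the normalization, and $p_V[S]$ denotes its marginal on $V\subseteq V_S$. Adding a constant to $H_S$ changes neither. A \emph{spin model} $\mc{M}$ is a set of spin systems.

Let $f\colon\{0,1\}^V\to\mathbb{R}$ with $V\subseteq V_S$. The system $S$ \emph{simulates} $f$ with cut-off $\Delta$ if, after a constant is added to $H_S$, restriction to $V$ is an energy preserving bijection
\begin{equation}\label{eq:sim}
\{(\mb{s},\mb{h}) : H_S(\mb{s},\mb{h})\le\Delta\}\longrightarrow\{\mb{s} : f(\mb{s})\le\Delta\}.
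\end{equation}
A model simulates $f$, or a system with Hamiltonian $f$, if for every cut-off one of its members does. It is \emph{universal} if it simulates every $f$.

The definition in \cite{Re25} differs only in allowing unmatched configurations of energy exactly $\Delta$. Each of our simulations is one of theirs, and each of theirs with cut-off $\Delta+1$ is one of ours with cut-off $\Delta$. The universal models are therefore the same.

We say that a distribution $q$ \emph{approximates} $p$ with error $\varepsilon$ if
\begin{equation}\label{eq:approx}
q(\mb{x})\ge(1-\varepsilon)\,p(\mb{x})\quad\text{for all }\mb{x}.
\end{equation}
This one-sided bound controls the usual distances. The total variation distance is $\sum_{\mb{x}}\max\{p(\mb{x})-q(\mb{x}),0\}\le\varepsilon$, so in particular $|p(\mb{x})-q(\mb{x})|\le\varepsilon$. For $\varepsilon<1$, the Kullback--Leibler divergence $D(p\|q)$ is at most $-\log(1-\varepsilon)$. A model is a \emph{universal approximator} if, for every finite $V$, its marginals $p_V[S]$ are dense among the distributions on $\{0,1\}^V$.

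Universality can be tested on systems that recognize a single configuration. Write $[A]$ for $1$ if $A$ is true and for $0$ otherwise. A \emph{flag system} for $\mb{x}\in\{0,1\}^V$ has, up to a constant, the Hamiltonian
\begin{equation}\label{eq:flag}
[\mb{s}\ne\mb{x}]+P_{\mb{x}}(\mb{s},\mb{h}),
\end{equation}
where for each $\mb{s}$ the penalty $P_{\mb{x}}$ vanishes at exactly one configuration $\mb{h}$ of the \emph{flag spins}, and is at least $1$ at all others.

\begin{theorem}\label{thm:char}
A spin model is universal if and only if, for every finite $V$, it contains flag systems $S_{\mb{x}}$, $\mb{x}\in\{0,1\}^V$, with disjoint flag spins, and simulates all their non-negative linear combinations.
\end{theorem}

\begin{proof}
A universal model simulates every linear combination. It also contains a system that simulates $[\mb{s}\ne\mb{x}]$ with cut-off $2$, and this is a flag system.

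Conversely, fix $f$ and $\Delta$, and let $X=\{\mb{x}:f(\mb{x})\le\Delta\}$. For $L>\Delta$ put $\lambda_{\mb{x}}=L-f(\mb{x})$. Up to a constant, $S=\sum_{\mb{x}\in X}\lambda_{\mb{x}}S_{\mb{x}}$ has the Hamiltonian
\begin{equation}\label{eq:comb}
\Bigl(L-\sum_{\mb{x}\in X}\lambda_{\mb{x}}[\mb{s}=\mb{x}]\Bigr)+\sum_{\mb{x}\in X}\lambda_{\mb{x}}P_{\mb{x}} .
\end{equation}
The first term equals $f(\mb{s})$ on $X$ and $L$ elsewhere. For each $\mb{s}$, the second vanishes at exactly one configuration of the flag spins and is otherwise at least $L-\Delta$. Hence for large $L$, $S$ simulates $f$ with cut-off $\Delta$. The model simulates $S$ with every cut-off, so one of its members simulates \eqref{eq:comb} with cut-off $\Delta$. Composing the two bijections \eqref{eq:sim} shows that this member simulates $f$ with cut-off $\Delta$.
\end{proof}

The flag systems of \cite{Re25} are those for which the zero of $P_{\mb{x}}$ is the same for all $\mb{s}\ne\mb{x}$, so the ``if'' direction covers them. For the other direction, the argument in \cite{Re25} is that a universal model simulates all systems, these included. With the wider notion \eqref{eq:flag}, the model actually contains flag systems.

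\emph{Boltzmann machines}.---
A DBM is a spin system whose spins are arranged in layers, with arbitrary fields and with pair interactions between consecutive layers only. The bottom layer $\mb{v}$ is visible and the others are hidden. An RBM is a DBM with one hidden layer. In the next two theorems, $f$ is a function of the $n$ visible spins, and $\mb{x}_1,\dots,\mb{x}_k$ are the configurations with $f\le\Delta$. We denote the Hamming distance by
\begin{equation}
\dist(\mb{u},\mb{w})=\sum_j(u_j+w_j-2u_jw_j).
\end{equation}

\begin{theorem}\label{thm:rbm}
Some RBM with $k$ hidden spins simulates $f$ with cut-off $\Delta$.
\end{theorem}

\begin{proof}
With one flag spin $g$, the Hamiltonian $1+g\,(2\dist(\mb{v},\mb{x})-1)$ has the form \eqref{eq:flag}. Indeed, it equals $1$ for $g=0$ and $2\dist(\mb{v},\mb{x})$ for $g=1$. Up to a constant, the combination \eqref{eq:comb} is then
\begin{equation}\label{eq:rbm}
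\sum_{i=1}^k\lambda_{\mb{x}_i}\,g_i\bigl(2\dist(\mb{v},\mb{x}_i)-1\bigr),
\end{equation}
which is an RBM.
\end{proof}

\begin{theorem}\label{thm:dbm}
Some DBM with $k$ hidden layers of width $n+1$ simulates $f$ with cut-off $\Delta$.
\end{theorem}

\begin{proof}
Let hidden layer $i$ be $(\mb{u}_i,g_i)\in\{0,1\}^n\times\{0,1\}$, put $\mb{u}_0=\mb{v}$, and take the Hamiltonian
\begin{equation}
\sum_{i=1}^k\lambda_{\mb{x}_i}g_i\bigl(2\dist(\mb{u}_{i-1},\mb{x}_i)-1\bigr)+K\sum_{i=1}^k\dist(\mb{u}_{i-1},\mb{u}_i).
\end{equation}
If all $\mb{u}_i$ equal $\mb{v}$, this is \eqref{eq:rbm}. For large $K$, every other configuration lies above the cut-off.
\end{proof}

\emph{Universality yields universal approximation}.---
We now turn to the main theorem. Call a model $\mc{M}$ \emph{economical} if, for each $f$, the quantity $2^{|V_S|}e^{-\Delta}$ takes arbitrarily small values over the pairs $(S,\Delta)$ such that $S\in\mc{M}$ simulates $f$ with cut-off $\Delta$. A universal model is economical, for instance, if its cut-offs can be raised without adding spins. Call $\mc{M}$ \emph{coolable} if $S\in\mc{M}$ implies $\beta S\in\mc{M}$ for all $\beta\ge1$. Any model with freely adjustable couplings on a given family of graphs is coolable.

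\begin{theorem}\label{thm:main}
Let $\mc{M}$ be a universal spin model.
\begin{enumerate}
\item For every distribution $p$ on $\{0,1\}^V$ and every sufficiently large $\Delta$, there is $S\in\mc{M}$ such that $p_V[S]$ approximates $p$ with error $2^{|V_S|}e^{-\Delta}$. If $\mc{M}$ is economical, it is a universal approximator.
\item If $\mc{M}$ is coolable, it is a universal approximator, whatever the sizes of its systems.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of 1]
Let $f=-\log p$ on the support of $p$, let $\Delta$ be at least the largest of these values, and let $f=\Delta+1$ off the support. Take any $S\in\mc{M}$ that simulates $f$ with cut-off $\Delta$. By \eqref{eq:sim}, each $\mb{x}$ in the support extends to a configuration of weight $e^{-H_S}=p(\mb{x})$, and all remaining configurations weigh less than $e^{-\Delta}$. Thus $Z\le1+\varepsilon$ with $\varepsilon=2^{|V_S|}e^{-\Delta}$, and
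\begin{equation}\label{eq:main}
p_V[S](\mb{x})\ \ge\ p(\mb{x})/Z\ \ge\ (1-\varepsilon)\,p(\mb{x}).
\end{equation}
If $p$ is strictly positive, $f$ does not depend on $\Delta$. In an economical model we can then make $\varepsilon$ arbitrarily small, which also forces $\Delta$ to be large. Such $p$ are dense.
\end{proof}

\begin{proof}[Proof of 2]
By density we may assume that all values of $p$ are multiples of $2^{-m}$ for some $m$. Then $p$ is the law of $\varphi(\mb{z})$, for some map $\varphi$ and a uniformly random $\mb{z}\in\{0,1\}^m$. Let $S\in\mc{M}$ simulate the function $[\mb{x}\ne\varphi(\mb{z})]$ of $(\mb{x},\mb{z})$ with cut-off $0$. It has exactly one ground state for each $\mb{z}$, and that state equals $\varphi(\mb{z})$ on $V$. As $\beta\to\infty$, the Boltzmann distribution of $\beta S$ becomes uniform on the ground states, so $p_V[\beta S]\to p$.
\end{proof}

Part 1 is Theorem 4 of \cite{Re25} with the constant in $\mc{O}(e^{-\Delta})$ made explicit, and the energy $-\log p$ is the one used there. In Lemma 2 of that work, the error is a sum over all high energy configurations, each contributing at most $e^{-\Delta}$. Being economical is what makes this bound tend to zero, so part 1 assumes no more than the original proof needs.

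Part 2 stores probabilities in degeneracies rather than in energies. For a dyadic target it uses one simulation of one two-valued function, at a fixed cut-off. Its ingredients, sampling from fair bits and encoding the graph of a Boolean function in ground states (see e.g.\ \cite{Gu12}), are standard.

\begin{corollary}
Every distribution on $\{0,1\}^n$ with support of size $k$ is a limit of visible marginals of RBMs with $k$ hidden spins, and also of DBMs with $k$ hidden layers of width $n+1$. In both cases the error is $\mc{O}(e^{-\Delta})$, with a constant depending only on $n$ and $k$.
\end{corollary}

\begin{proof}
The function $f$ in the proof of part 1 has $k$ configurations with $f\le\Delta$. Theorems~\ref{thm:rbm} and \ref{thm:dbm} simulate it with $n+k$ and $n+(n+1)k$ spins, respectively, for every large $\Delta$. Now use \eqref{eq:main}.
\end{proof}

\emph{Belief networks without sharing}.---
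A DBN has layers $0,\dots,k$, of which layer $0$ is visible. The top two layers are drawn from the Boltzmann distribution of an RBM. Each lower layer is then drawn from the conditional distribution of an RBM, given the layer above. Explicitly, its spins are conditionally independent, and each equals $1$ with probability $1/(1+e^{-a})$, where the \emph{input} $a$ is a freely chosen affine function of the layer above.

The proofs in \cite{Su08,LR10,Mo11,Re25,Sm26} all rest on \emph{sharing}: the network detects one particular configuration, moves part of its probability elsewhere, and leaves the other configurations alone. In \cite{Re25}, sharing is first built into a DBM, which is then turned into a DBN by absorbing a backwards signal at each layer.

We observe that nothing has to be detected. Each layer can toss a coin and, on heads, overwrite whatever it has received, as in weighted reservoir sampling \cite{Ch82}. The overwriting gate is the last stage of the three-layer sharing gadget of Sutskever and Hinton \cite{Su08} (see Step 5 in \cite{Sm26}). We omit the other stages.

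\begin{theorem}\label{thm:dbn}
Let $p$ be a distribution on $\{0,1\}^n$ with support $\{\mb{x}_1,\dots,\mb{x}_k\}$, and let $\Delta>0$. Some DBN with $k$ hidden layers of width $n+1$ approximates $p$ with error $nk\,e^{-\Delta}$.
\end{theorem}

\begin{proof}
Write the visible layer as $\mb{u}_0$ and hidden layer $i$ as $(\mb{u}_i,g_i)$. Set the pair interactions of the top RBM to zero. Then layer $k$ plays no role, and the spins of layer $k-1$ are independent, with constant inputs of our choice. Put
\begin{equation}
r_i=\frac{p(\mb{x}_i)}{p(\mb{x}_i)+\dots+p(\mb{x}_k)} .
\end{equation}
For $1\le i<k$, give the coin $g_i$ the constant input for which it equals $1$ with probability $r_i\in(0,1)$, and give spin $j$ of $\mb{u}_{i-1}$ the input
\begin{equation}
\Delta\bigl((2u_{i,j}-1)+2g_i(2x_{i,j}-1)\bigr).
\end{equation}
Give spin $j$ of $\mb{u}_{k-1}$ the input $\Delta(2x_{k,j}-1)$.

The coins have constant inputs, so we may toss them first, independently. Let $I$ be the least $i<k$ with $g_i=1$, or $I=k$ if there is none. The probability of $I=i$ is $r_i\prod_{l<i}(1-r_l)$, which telescopes to $p(\mb{x}_i)$.

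Each of the $nk$ spins in $\mb{u}_{k-1},\dots,\mb{u}_0$ always has an input of modulus at least $\Delta$. Whatever the coins, with probability at least $1-nk\,e^{-\Delta}$ all these spins therefore take their likelier value. In that event $\mb{u}_{k-1}=\mb{x}_k$, and for $1\le i<k$ the vector $\mb{u}_{i-1}$ equals $\mb{x}_i$ if $g_i=1$ and $\mb{u}_i$ if $g_i=0$. Hence $\mb{u}_0=\mb{x}_I$. The output is thus $\mb{x}_i$ with probability at least $(1-nk\,e^{-\Delta})\,p(\mb{x}_i)$, which is \eqref{eq:approx}.
\end{proof}

\emph{Outlook}.---
A simulation fixes the weights of the low energy configurations, so the only obstacle to universal approximation is the total weight of the others. Theorem~\ref{thm:main} removes it either by limiting their number or by lowering the temperature. For a new architecture with scalable couplings, in which any spins may be declared visible, it is therefore enough to check the two conditions of Theorem~\ref{thm:char}, without counting auxiliary spins.

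Our deep networks have the same width, $n+1$, as those of \cite{Re25}. We do not recover the sharper results of \cite{LR10,Mo11,Mo15}, which reach width $n$ and depth of order $2^n/n$ by arranging many sharing steps in parallel. Can these sizes also be reached by networks whose randomness comes only from independent coins?

\appendix
\section*{Supplemental material}

The following example is not used in any of the proofs above. It shows that, with the definition of universality in \cite{Re25}, the factor $2^{|V_S|}$ in Theorem~\ref{thm:main} cannot be replaced by a constant independent of $\Delta$, and that universality alone does not make the marginals dense.

\begin{lemma}
Let $\mc{M}$ consist of all spin systems in which each spin equals $1$ with Boltzmann probability at most $3/4$. Then $\mc{M}$ is universal, but it is not a universal approximator.
\end{lemma}

\begin{proof}
Every one-spin marginal of a member of $\mc{M}$ has total variation distance at least $1/4$ from the point mass at $1$. Hence $\mc{M}$ is not a universal approximator.

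Given a function $f$ of $n$ spins and a cut-off $\Delta$, add $N$ spins $\mb{h}$ and set
\begin{equation}
H_S(\mb{s},\mb{h})=
\begin{cases}
f(\mb{s}) & \text{if } f(\mb{s})\le\Delta \text{ and } \mb{h}=\mb{0},\\
\Delta+1 & \text{otherwise}.
\end{cases}
\end{equation}
Then $S$ simulates $f$ with cut-off $\Delta$. The rescaled weights $e^{\Delta+1-H_S}$ are all at least $1$, and they sum to $2^{n+N}+C$, where
\begin{equation}
C=\sum_{\mb{s}:\,f(\mb{s})\le\Delta}\bigl(e^{\Delta+1-f(\mb{s})}-1\bigr)
\end{equation}
does not depend on $N$. Any given spin therefore equals $1$ with probability at most $(2^{n+N-1}+C)/2^{n+N}$. For large $N$ this is at most $3/4$, so $S\in\mc{M}$. Thus $\mc{M}$ is universal.
\end{proof}

\end{document}
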